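\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Fair Car Dispatching with Limited Re-allocation:\\
Exact Revenue Frontiers without Driving Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-phase ridesharing mechanism of Zhao, Chen, Zhang and Zhou makes a
revenue-optimal plan fair by moving money between trips, with no bound on how
far a trip's pay departs from its fares. We determine how much revenue such a
bound must cost. Suppose that driving is free and the platform may decline
orders. We show that a market with two trips is then the worst case among all
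networks and demand curves, simultaneously for every convex, homogeneous measure
of distortion. If the drivers on each spatiotemporal arc must receive a share
$\alpha$ of its fares, the best guarantee is exactly $(1+\sqrt{1-\alpha})/2$ of
the optimal revenue. If the root-mean-square distortion is at most $\eta$ times
the root-mean-square fare per driver, it is exactly $(1+\eta)/(2+\eta)$. With no
re-allocation, one half is attainable in polynomial time, and any better constant
approximation of the best such plan is NP-hard even for regular demand. With
driving costs, any $\alpha>0$ can force zero revenue. The guarantee becomes
exactly $1-\alpha$ if costs need only be covered over each remaining route and
the platform may keep a surplus.
\end{abstract}

\section{Introduction}

A ridesharing platform wants its cars to spread over the available orders, while
each driver wants the best-paid one. Zhao, Chen, Zhang and Zhou~\cite{ZCZZ}
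resolve this conflict in two phases. The first chooses routes and rider prices
for maximum revenue, in polynomial time when demand is regular. The second
divides the income so that no driver envies another at the same place and time or
gains by changing route. Among the fair divisions, it selects the one whose
payments are closest to the fares in squared distance.

That last step comes with no bound on the distance, and the distance can be
large. For example, suppose that one airport ride is worth as much as all local
rides together. The optimal plan sends one car to the airport and the others to
local riders. Fairness requires equal pay, so almost the entire airport fare goes
to drivers who did not carry that rider. A platform that has promised to cap its
commission cannot do this. It must lower the airport fare, or spread the fare over
several cars that could have served local riders. Both remedies lose revenue. We
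ask how much is lost when routes, prices and payments are chosen jointly and as
well as possible.

We measure distortion arc by arc, and allow the platform to decline willing
riders. Our contributions are three-fold:
\begin{enumerate}
\item Without driving costs, we find the exact worst-case trade-off between
revenue and distortion. A regular market with two trips gives the lower bound on
distortion (Section~\ref{sec:lower}). One algorithm matches it on every network,
for every fleet size, and for all convex, homogeneous distortion measures at once
(Section~\ref{sec:upper}). We also settle the normalized squared distortion
of~\cite{ZCZZ} (Section~\ref{sec:frontier}). Table~\ref{tab} lists the resulting
formulas.
\item Still without driving costs, we show that forbidding re-allocation makes
regular instances hard. The approximation threshold is exactly $1/2$ unless
$\mathrm P=\mathrm{NP}$, for regular and for arbitrary demand alike
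(Section~\ref{sec:none}).
\item With driving costs, we show that under the fairness conditions
of~\cite{ZCZZ} no positive fare share is compatible with a positive revenue
guarantee. After two conditions are relaxed, a share $\alpha$ permits exactly the
fraction $1-\alpha$ (Section~\ref{sec:costs}).
\end{enumerate}
The trade-offs carry over to stochastic demand (Section~\ref{sec:stoch}). For
deterministic regular demand they can be approached in polynomial time
(Section~\ref{sec:time}).

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Restriction on re-allocation & Guaranteed fraction of optimum & Needed for $90\%$\\
\midrule
Each arc pays at least $\alpha$ times its fares & $(1+\sqrt{1-\alpha})/2$ & $\alpha\le0.36$\\
Each arc pays at most $\gamma$ times its fares & $\gamma/(1+\gamma)$ & $\gamma\ge9$\\
At most a share $\beta$ of all fares is moved & $1/\bigl(1+(1-\sqrt\beta)^2\bigr)$ & $\beta\ge4/9$\\
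Relative root-mean-square distortion at most $\eta$ & $(1+\eta)/(2+\eta)$ & $\eta\ge8$\\
\bottomrule
\end{tabular}
\caption{Exact worst-case revenue of fair plans without driving costs.}
\label{tab}
\end{table}

\paragraph{Related Works.}
Both ends of the trade-off have been studied. At one end, unlimited transfers
restore efficiency. Besides~\cite{ZCZZ}, Kleinberg and Oren~\cite{KO} show this
for the credit assigned to research projects. Jalota and Tsao~\cite{JT} show that
budget-balanced cross-subsidies can induce any allocation of drivers to transit
routes. At the other end, equal sharing of each resource's value loses a factor
of at most two in covering games, by Vetta's analysis~\cite{Vetta}. The formula of
Ramaswamy, Paccagnan and Marden~\cite[Theorem~3]{RPM} shows that this factor is
tight even for the best equilibrium. Our value $1/2$ at zero distortion is the
counterpart of that known bound. To our knowledge, the curves between the two
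ends, the universality of the two-trip market and the hardness threshold are new.

Gairing~\cite{Gairing} and the authors of~\cite{RPM} design sharing rules that
improve equilibria, but their utilities need not be financed by the value
produced. Bimpikis, Candogan and Saban~\cite{BCS} show that a fixed commission can
lose profit in a ridesharing network. Gur, Iancu and Warnes~\cite{GIW} bound the
value lost by giving guarantees to service providers, whereas our constraint ties
pay to fares on each arc.

We borrow three tools. Finding an equilibrium by a minimum-cost flow follows
Rosenthal~\cite{Rosenthal} and Fabrikant, Papadimitriou and Talwar~\cite{FPT}.
Deriving pay from the value of one additional driver is due to Ma, Fang and
Parkes~\cite{MFP}. Comparing pairs of distributions under all convex measures is
Blackwell's idea~\cite{Blackwell}. The new ingredient is a family of artificial
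rewards under which every network reduces to the two-trip market, with no loss
from the indivisibility of cars.

\section{Preliminaries}

We use the model of~\cite{ZCZZ}. A \emph{state} $s\in S$ consists of a location
and a time slot. An \emph{arc} $e=(s,s')\in Q$ joins two states when the time
between them is at least the travel time, which is a positive integer. Driving
along $e$ costs $c_e\ge0$. An instance is \emph{cost-free} if $c\equiv0$. There
are $N$ drivers, of whom $n_s$ start at $s$. There are $m$ orders, and those on
arc $e$ have valuations $v_1(e)\ge v_2(e)\ge\cdots$. An instance is
\emph{regular} if $k\mapsto k\,v_k(e)$, with value $0$ at $k=0$, is concave on each
arc. This holds whenever orders on the same arc have equal valuations.

A \emph{plan} gives each driver a route, that is, a possibly empty path from the
driver's starting state. Let $F_e$ be the number of routes using $e$. On each arc
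the plan posts one price and serves at most $F_e$ of the riders who accept it. The
resulting income is $I_e$. Willing riders may be declined, as in the stochastic
model of~\cite{ZCZZ}. The plan also offers a payment $y_e\ge0$ to every driver on
$e$, with or without a rider, so the arc pays out $Y_e=y_eF_e$. The total income
is $I=\sum_eI_e$, and the \emph{revenue} is $I-\sum_ec_eF_e$. We write $\OPT$ for
the largest revenue of any plan, fair or not, and assume $\OPT>0$. The \emph{net
pay} of a route is the sum of $y_e-c_e$ over its arcs.

\begin{definition}[Fair plan~\cite{ZCZZ}]\label{def:fair}
A plan is \emph{fair} if it has the following properties.
\begin{itemize}
\item \underline{Budget-balance.} $\sum_eY_e=I$.
\item \underline{Individual-rationality.} $y_e\ge c_e$ whenever $F_e>0$.
\item \underline{Subgame-perfectness.} At each state of a driver's route,
including the first and the last, the remaining route has the largest net pay
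among all routes from that state.
\item \underline{Envy-freeness.} Drivers at the same state have the same
remaining net pay.
\end{itemize}
\end{definition}

Next we quantify how far the payouts $Y_e$ are from the incomes $I_e$.

\begin{definition}[Distortion]
A \emph{distortion measure} is a convex, positively homogeneous function
$\varphi:\mathbb R_{\ge0}^2\to[0,\infty]$ with $\varphi(0,0)=\varphi(1,1)=0$. The
distortion of a plan with $I>0$ is $D_\varphi=\frac1I\sum_e\varphi(I_e,Y_e)$.
\end{definition}

Every such $\varphi$ is subadditive. The definition covers all $f$-divergences
between the distributions of fares and of pay over arcs. For example,
$\varphi(i,y)=(i-y)_+$ gives the share of the income that is moved, where
$a_+=\max\{a,0\}$. A commission cap is expressed by setting $\varphi(i,y)=0$ for
$y\ge\alpha i$ and $\varphi(i,y)=\infty$ otherwise.

Our bounds are stated in terms of the following quantities. For
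$\frac12\le\rho<1$ and $1-\rho\le b\le\rho$, let
\begin{equation}\label{eq:d}
d_\varphi(\rho,b)=\varphi\Bigl(\frac{\rho-b}{\rho},\frac{\rho-b}{1-b}\Bigr)
+\varphi\Bigl(\frac b\rho,\frac{1-\rho}{1-b}\Bigr),
\qquad
\Delta_\varphi(\rho)=\sup_{1-\rho\le b\le\rho}d_\varphi(\rho,b).
\end{equation}
The two vectors in $d_\varphi$ sum to $(1,1)$, and $\Delta_\varphi(\frac12)=0$.

\section{The Lower Bound: A Market with Two Trips}\label{sec:lower}

In this section we show that earning more than a fraction $\rho$ of $\OPT$ can
force distortion $d_\varphi(\rho,b)$.

\begin{definition}[Two-trip market]
The cost-free instance $\mathcal M(b,N)$ has time slots $\{0,1\}$, unit travel
times, and $N$ drivers at one state at time $0$. Two of the arcs leaving this
state carry orders. The \emph{premium} arc has one order of valuation $b$. The
\emph{standard} arc has $N$ orders of valuation $(1-b)/N$.
\end{definition}

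This instance is regular. Sending one driver along the premium arc and the rest
along the standard arc shows that $\OPT\ge1-1/N$.

\begin{theorem}\label{thm:lower}
Let $\frac12\le\rho<\rho'\le1$, $1-\rho\le b\le\rho$ and $N\ge\rho'/(\rho'-\rho)$.
Every fair plan for $\mathcal M(b,N)$ with revenue at least $\rho'\,\OPT$ has
$D_\varphi\ge d_\varphi(\rho,b)$ for every distortion measure $\varphi$.
\end{theorem}

The proof uses a comparison lemma.

\begin{lemma}\label{lem:compare}
Let $\rho,b$ be as in~\eqref{eq:d}, and put $z_0=1-b/\rho$ and
$\kappa=\rho/(1-b)\ge1$. If $z,\sigma\in[0,1]$ satisfy $z\ge z_0$ and
$\sigma\ge\kappa z$, then
\[
\varphi(z,\sigma)+\varphi(1-z,1-\sigma)\ge d_\varphi(\rho,b).
\]
In particular, $\Delta_\varphi$ is non-decreasing.
\end{lemma}

\begin{proof}
The vectors in~\eqref{eq:d} are $(z_0,\kappa z_0)$ and $(1-z_0,1-\kappa z_0)$. If
$z_0(\kappa-1)=0$, both are multiples of $(1,1)$, so $d_\varphi(\rho,b)=0$.
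Otherwise $\sigma-z\ge(\kappa-1)z>0$, and we set
\[
\lambda=\frac{z_0(\kappa-1)}{\sigma-z}\le\frac{z_0}z,\qquad \mu=z_0-\lambda z\ge0.
\]
Then $\lambda+\mu=z_0+\lambda(1-z)\le z_0/z\le1$, and
\begin{align*}
(z_0,\kappa z_0)&=\lambda(z,\sigma)+\mu(1,1),\\
(1-z_0,1-\kappa z_0)&=\lambda(1-z,1-\sigma)+(1-\lambda-\mu)(1,1).
\end{align*}
Subadditivity, homogeneity and $\lambda\le1$ give the inequality. For
$\rho<\tilde\rho<1$, the choice $z=1-b/\tilde\rho$ and
$\sigma=(\tilde\rho-b)/(1-b)$ gives $d_\varphi(\tilde\rho,b)\ge d_\varphi(\rho,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $I\ge\rho'(1-1/N)\ge\rho$. By envy-freeness and budget-balance, every
driver earns $I/N$. Suppose that $\sigma N$ drivers use the standard arc and that
its income is $zI$. This arc is the whole route of these drivers, so it pays out
$\sigma I$. The other arcs collect at most $b$, so $(1-z)I\le b$ and $z\ge z_0$.
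Each driver on the standard arc collects at most $(1-b)/N$, so
$zI\le(1-b)\sigma$ and $\sigma\ge\kappa z$. Merging all other arcs by
subadditivity gives $D_\varphi\ge\varphi(z,\sigma)+\varphi(1-z,1-\sigma)$, and
Lemma~\ref{lem:compare} applies.
\end{proof}

\section{The Matching Algorithm: No Network Is Worse}\label{sec:upper}

A general instance has long routes, drivers who enter at different times, and
irregular demand. We now show that none of these makes the trade-off worse.

\begin{theorem}\label{thm:upper}
For every cost-free instance and every $\rho\in[\frac12,1)$, there is a fair plan
with revenue at least $\rho\,\OPT$ that satisfies
$D_\varphi\le\Delta_\varphi(\rho)$ for all distortion measures $\varphi$
simultaneously.
\end{theorem}

The two lemmas below allow arbitrary costs, since we reuse them in
Section~\ref{sec:costs}. Suppose that each arc has \emph{artificial rewards}
$g_e(1)\ge g_e(2)\ge\cdots\ge0$. Let
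\begin{equation}\label{eq:V}
V(n)=\max_F\ \sum_{e\in Q}\sum_{j=1}^{F_e}\bigl(g_e(j)-c_e\bigr),
\end{equation}
where $F$ ranges over the loads of all routings of the drivers $n=(n_s)$. Writing
$\mathbf 1_s$ for one more driver at $s$, define
\begin{equation}\label{eq:P}
P(s)=V(n+\mathbf 1_s)-V(n),\qquad
w_{(s,s')}=c_{(s,s')}+P(s)-P(s'),\qquad W=\sum_sn_sP(s).
\end{equation}
The following lemma is standard flow duality, in the form used in~\cite{MFP}.

\begin{lemma}\label{lem:flow}
Let $F$ attain the maximum in~\eqref{eq:V}.
\begin{enumerate}
\item[(i)] Every arc has $w_e\ge g_e(F_e+1)\ge0$. If $F_e\ge1$, then also
$w_e\le g_e(F_e)$.
\item[(ii)] Any routes with loads $F$ are subgame-perfect and envy-free under the
payments $y=w$.
\item[(iii)] $W=\sum_eF_e(w_e-c_e)\ge0$, and $W\ge\sum_eX_e(w_e-c_e)$ for the
loads $X$ of any routing.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each arc $e$ by $N+1$ parallel edges of unit capacity with weights
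$g_e(j)-c_e$. Join every state to a sink $O$ by an uncapacitated edge of weight
zero. Since $g_e$ is non-increasing, filling the first $F_e\le N$ copies of each
arc gives a maximum-weight flow from the supplies $n$ to $O$. Its residual graph
has no positive cycle, and augmenting along a heaviest residual path from $s$ to
$O$ gives an optimal flow for $n+\mathbf 1_s$~\cite[Chapter~9]{AMO}. So $P(s)$ is
the weight of that path. With $P(O)=0$, every residual edge from $a$ to $a'$
therefore has weight at most $P(a)-P(a')$.

Applying this to copy $F_e+1$ and to the reverse of copy $F_e$ gives (i). Applying
it to the edges at $O$ shows that $P\ge0$, and that $P=0$ wherever a driver's
route ends. Under $y=w$, any route from $s$ to $s'$ has net pay
$P(s)-P(s')\le P(s)$, with equality for the remainder of an assigned route. This
proves (ii), and summing over the drivers proves (iii).
\end{proof}

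We now choose the artificial rewards. Fix a \emph{reference plan} with revenue
$R>0$ and loads $X$, which serves $x_e\le X_e$ riders at price $q_e$ on arc $e$.
Call $e$ \emph{active} if $q_ex_e>0$, and put $q_e=x_e=0$ on the other arcs. For
$\theta\in(0,1]$, let $g_e\equiv0$ on inactive arcs, and on active arcs let
\begin{equation}\label{eq:g}
g_e(j)=q_e\cdot\frac{\theta x_e}{\theta x_e+(j-x_e)_+}.
\end{equation}
The first $x_e$ cars are credited with the full fare. Further cars carry nobody,
but they receive some credit because they spread the arc's fares over more
drivers. Algorithm~\ref{alg} turns the resulting flow into a plan.

\begin{algorithm}[h]
\caption{The Fare Dilution Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require a reference plan and a parameter $\theta\in(0,1]$
\State Compute $F$ and $w$ from~\eqref{eq:V} and~\eqref{eq:P} with the
rewards~\eqref{eq:g}, and decompose $F$ into routes.
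\For{$e\in Q$}
\State $B_e\gets x_e(q_e-w_e)_+$;\quad $A_e\gets F_ew_e-\theta B_e$;\quad $y_e\gets w_e$.
\State If $k_e=\min\{F_e,x_e\}$ is positive, serve $k_e$ reference riders at price
$(A_e+B_e)/k_e$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $A=\sum_eA_e$ and $B=\sum_eB_e$. The next lemma splits each arc's income into
a standard part $A_e$, which is paid out in full, and a premium part $B_e$, of
which a share $\theta$ is paid out. The share is the same on all arcs.

\begin{lemma}\label{lem:split}
Every arc has $A_e\ge0$ and $A_e+B_e\le q_e\min\{F_e,x_e\}$. Hence
Algorithm~\ref{alg} returns a valid plan, in which
\begin{equation}\label{eq:split}
(I_e,Y_e)=A_e\,(1,1)+B_e\,(1,\theta).
\end{equation}
Moreover, $W+B\ge R$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:flow}(i) in three cases. If $e$ is inactive, then
$F_ew_e=0$, so $A_e=B_e=0$. If $e$ is active and $F_e<x_e$, then $w_e\ge q_e$, with
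equality when $F_e\ge1$. So $B_e=0$ and $A_e=q_eF_e$.

Finally, let $e$ be active with $F_e\ge x_e\ge1$. Then $w_e\le q_e$, so
$B_e=x_e(q_e-w_e)$. Clearing denominators in $g_e(F_e+1)\le w_e\le g_e(F_e)$ gives
\[
w_e(F_e-x_e)\ \le\ \theta B_e\ \le\ w_e(F_e+1-x_e).
\]
Because $x_e\ge1$, the right inequality implies $A_e\ge0$. The left one implies
$A_e\le w_ex_e=q_ex_e-B_e$.

Thus each price lies in $[0,q_e]$ and is accepted by the reference riders, which
proves~\eqref{eq:split}. By Lemma~\ref{lem:flow}(iii) and $w\ge0$,
\[
W\ge\sum_ex_ew_e-\sum_ec_eX_e\ge\sum_e(q_ex_e-B_e)-\sum_ec_eX_e=R-B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take an optimal reference plan, so that $R=\OPT$, and first fix $\theta$. As
$c\equiv0$, the total income is $I=A+B$ and the total payout is $W=A+\theta B$.
Put
\[
Z=W+B=I+\theta B\ge R,\qquad \rho_\theta=I/Z,\qquad b_\theta=B/Z.
\]
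Since $Z>0$, both $I$ and $W$ are positive. Multiply all payments by $I/W$. In a
cost-free instance this preserves subgame-perfectness, envy-freeness and
individual-rationality, and it balances the budget. We obtain a fair plan with
revenue $I\ge\rho_\theta R$.

The definitions give
\[
1-\rho_\theta=\theta B/Z,\qquad \rho_\theta-b_\theta=A/Z,\qquad 1-b_\theta=W/Z.
\]
So $1-\rho_\theta\le b_\theta\le\rho_\theta$, and $B\le I$ gives
$\rho_\theta\ge1/(1+\theta)$. After the scaling, the income and payout of arc $e$,
divided by $I$, form the vector $A_e(1/I,1/W)+B_e(1/I,\theta/W)$. If
$\rho_\theta<1$, subadditivity and homogeneity therefore yield
\begin{equation}\label{eq:on}
D_\varphi\le\varphi\Bigl(\frac AI,\frac AW\Bigr)
+\varphi\Bigl(\frac BI,\frac{\theta B}W\Bigr)
=d_\varphi(\rho_\theta,b_\theta)\le\Delta_\varphi(\rho_\theta).
\end{equation}

It remains to choose $\theta$. For $\theta=1$ we have $Y_e=I_e$ on every arc, so
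we are done if $\rho_1\ge\rho$. Suppose that $\rho_1<\rho$. The flow $F$ may jump
as $\theta$ varies. However, each value $V(\cdot)$ is a maximum of finitely many
continuous functions of $\theta$, so $P$ is continuous. The quantities $W$ and $B$
depend on $P$ and not on $F$. Hence $\rho_\theta=1-\theta B/(W+B)$ is continuous.
At $\theta_0=(1-\rho)/\rho$ we have $\rho_{\theta_0}\ge\rho$. So
$\rho_\theta=\rho$ for some $\theta\in[\theta_0,1]$, and~\eqref{eq:on} completes
the proof.
\end{proof}

\section{The Exact Frontiers}\label{sec:frontier}

Given a restriction on plans, consider the supremum of the revenue of fair plans
that obey it, divided by $\OPT$. The \emph{guarantee} of the restriction is the
infimum of this ratio over all cost-free instances.

\begin{theorem}\label{thm:frontier}
For every distortion measure $\varphi$ and every $D\ge0$, the guarantee of the
restriction $D_\varphi\le D$ is
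$\rho^*=\sup\{\rho\in[\frac12,1):\Delta_\varphi(\rho)\le D\}$. The infimum is the
same over two-trip markets alone.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that the guarantee is at least $\rho^*$. If
$\rho^*<\rho<\rho'\le1$, then $d_\varphi(\rho,b)>D$ for some $b$. By
Theorem~\ref{thm:lower}, some two-trip market then has ratio at most $\rho'$.
\end{proof}

\begin{corollary}\label{cor}
Let $0\le\alpha\le1\le\gamma$ and $0\le\beta\le1$.
\begin{enumerate}
\item[(i)] The guarantee of the restriction $\alpha I_e\le Y_e\le\gamma I_e$ for
all $e$ is
\[
\min\Bigl\{\frac{1+\sqrt{1-\alpha}}2,\ \frac\gamma{1+\gamma}\Bigr\}.
\]
If one of the two inequalities is dropped, so is the corresponding term.
\item[(ii)] The guarantee of the restriction $\sum_e(I_e-Y_e)_+\le\beta I$ is
$1/\bigl(1+(1-\sqrt\beta)^2\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\varphi$ be $0$ on the permitted cone and $\infty$ outside it. For
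$b<\rho$, the first vector in~\eqref{eq:d} has pay-to-income ratio
$\rho/(1-b)\ge1$, which increases to $\rho/(1-\rho)$ as $b\to\rho$. For $b=\rho$ it
is the zero vector. The second vector has ratio $\rho(1-\rho)/(b(1-b))\le1$, which
is smallest at $b=\frac12$. Thus $\Delta_\varphi(\rho)=0$ exactly when
$\rho/(1-\rho)\le\gamma$ and $4\rho(1-\rho)\ge\alpha$.

(ii) Here $d_\varphi(\rho,b)=b/\rho-(1-\rho)/(1-b)$. The maximum is attained at
$1-b=\sqrt{\rho(1-\rho)}$ and equals $\bigl(1-\sqrt{(1-\rho)/\rho}\bigr)^2$. In
both parts, solving for $\rho$ gives the formula.
\end{proof}

We turn to the quadratic program of~\cite{ZCZZ}, which minimizes
$\sum_eF_e(p_e-y_e)^2$. Its budget constraint counts $F_ep_e$ as the income of an
arc, so we read $p_e$ as the fare per dispatched driver, $I_e/F_e$. To remove the
unit of money, we compare the objective with $\sum_eF_ep_e^2$ and impose
\begin{equation}\label{eq:sq}
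\sum_{e:F_e>0}\frac{(I_e-Y_e)^2}{F_e}\ \le\ \eta^2\sum_{e:F_e>0}\frac{I_e^2}{F_e}.
\end{equation}
This restriction depends on the loads, so Theorem~\ref{thm:frontier} does not
cover it.

\begin{theorem}\label{thm:sq}
For every $\eta\ge0$, the guarantee of~\eqref{eq:sq} is $(1+\eta)/(2+\eta)$. The
infimum is the same over regular cost-free instances alone.
\end{theorem}

\begin{proof}
Let $\rho=(1+\eta)/(2+\eta)$. Then $\rho/(1-\rho)=1+\eta$ and
$4\rho(1-\rho)=1-\eta^2/(2+\eta)^2\ge1-\eta$. By the computation for
Corollary~\ref{cor}(i), the plan of Theorem~\ref{thm:upper} has
$|I_e-Y_e|\le\eta I_e$ on every arc, which implies~\eqref{eq:sq}.

Conversely, fix $\rho$ with $(1+\eta)/(2+\eta)<\rho<1$. Choose $b<\rho$ so that
$\kappa=\rho/(1-b)>1+\eta$. We stretch $\mathcal M(b,N)$ over the time slots
$\{0,\dots,M\}$, on a line travelled at unit speed. The premium arc becomes $M$
consecutive unit arcs to the right, each with one order of valuation $b/M$. The
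standard arc $e$ becomes a single trip of length $M$ to the left. The instance is
regular, and $\OPT\ge1-1/N$.

Consider a fair plan with $I\ge\rho$. The arc $e$ is still a whole route, so
$y_e=I/N$. Hence $Y_e\ge\kappa I_e$, and also $I_e\ge\rho-b$. Put
$E=I_e^2/F_e\ge(\rho-b)^2/N$. The left side of~\eqref{eq:sq} is at least
$(\kappa-1)^2E$, while the right side is at most $\eta^2(E+1/M)$. Once $M$ is large
in terms of $N,\rho,b,\eta$, every such plan violates~\eqref{eq:sq}. The guarantee
is therefore at most $\rho/(1-1/N)$, and we let $N\to\infty$.
\end{proof}

In particular, no choice of optimal plan in Phase~1 and of fair payments in
Phase~2 keeps the normalized squared distortion bounded over all regular
instances.

\section{No Re-allocation: The Approximation Threshold}\label{sec:none}

The preceding bounds concern the worst instance. A platform might still hope to
compute the best restricted plan for its own instance, at least for regular
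demand. Call a fair plan \emph{single-phase} if $Y_e=I_e$ on every arc.

\begin{theorem}\label{thm:hard}
Consider cost-free instances.
\begin{enumerate}
\item[(i)] For arbitrary valuations, a single-phase plan with revenue at least
$\OPT/2$ can be computed in polynomial time.
\item[(ii)] For every fixed $\eps>0$, it is NP-hard to approximate the best
single-phase revenue within a factor $\frac12+\eps$. This holds with three time
slots, at most one order per arc, and all valuations equal to $1$.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Appendix~\ref{app:hard}. Part (i) adapts the usual
equal-sharing argument and needs no reference plan.

\begin{proof}[Proof of (i)]
Let $g_e(k)=\max_jv_j(e)\min\{j/k,1\}$, or $0$ if $e$ has no orders. This is the
largest income per driver that $k$ drivers can collect on $e$, and it is
non-increasing in $k$. Take $F$ and $w$ from Lemma~\ref{lem:flow}. On a used arc
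$w_e\le g_e(F_e)$, so a suitably lowered price collects exactly $F_ew_e$. With
$y=w$, this gives a single-phase plan of revenue $W$.

Let an optimal plan have loads $X$. If it serves $x_e\ge1$ riders at price $q_e$
on $e$, then $w_e\ge g_e(F_e+1)\ge q_e\min\{x_e/(F_e+1),1\}$. Hence
\[
q_ex_e\le w_e\max\{F_e+1,x_e\}\le w_e(F_e+X_e).
\]
Summing over arcs and using Lemma~\ref{lem:flow}(iii) gives $\OPT\le2W$.
\end{proof}

\section{The Setting with Driving Costs}\label{sec:costs}

Our impossibility results apply to the general model, since it contains the
cost-free one. The positive results degrade gradually with the costs that the
constructed plan incurs. Suppose that a plan is fair when costs are ignored, and
that its costs amount to a fraction $\xi<1$ of its income. Then the payments
$c_e+(1-\xi)y_e$ are fair with costs. The revenue is $(1-\xi)I$, and every payout
is at least $1-\xi$ times its former value.

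In the worst case, however, the extra cars needed to dilute a fare are too
expensive. What can be guaranteed then depends on the exact fairness conditions.

\begin{definition}[Weak fairness]
A plan is \emph{weakly fair} if it is subgame-perfect and envy-free, and
$\sum_eY_e\le I$.
\end{definition}

Here the platform may keep a surplus, and a driver may lose money on one arc.
Every remaining route still has non-negative net pay, because the driver could
leave instead.

\begin{theorem}\label{thm:costs}
Let $0<\alpha\le1$, and require $Y_e\ge\alpha I_e$ on every arc.
\begin{enumerate}
\item[(i)] There is a regular instance with costs in which some fair plan earns
$\OPT>0$, but no fair plan meeting the requirement has positive revenue.
\item[(ii)] Every instance has a weakly fair plan that meets the requirement and
earns at least $(1-\alpha)\OPT$.
\item[(iii)] No constant larger than $1-\alpha$ is valid in (ii), even for
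instances with a single order.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (ii)]
Run Algorithm~\ref{alg} with an optimal reference plan and $\theta=\alpha$.
By~\eqref{eq:split}, $\alpha I_e\le Y_e\le I_e$. Together with
Lemma~\ref{lem:flow}(ii), this shows that the plan is weakly fair and meets the
requirement. By Lemmas~\ref{lem:flow}(iii) and~\ref{lem:split}, its revenue is
\[
\sum_e(Y_e-c_eF_e)+\sum_e(I_e-Y_e)=W+(1-\alpha)B\ge(1-\alpha)(W+B)\ge(1-\alpha)\OPT.\qedhere
\]
\end{proof}

The examples for (i) and (iii) are in Appendix~\ref{app:costs}.

\section{The Stochastic-Demand Setting}\label{sec:stoch}

In the stochastic model of~\cite{ZCZZ}, routes and prices are fixed before the
orders are drawn from known distributions. With $k$ drivers and price $p$, arc $e$
has expected income $\psi_e(k,p)=p\,\mathbb E[\min\{k,K_e(p)\}]$, where $K_e(p)$
counts the orders of valuation at least $p$. We now let $I_e$ denote expected
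income, in the definitions of revenue, budget-balance and distortion alike.

\begin{theorem}\label{thm:stoch}
Theorems~\ref{thm:upper}, \ref{thm:frontier}, \ref{thm:sq} and~\ref{thm:costs} and
Corollary~\ref{cor} hold for the class of all stochastic instances in which the
optimal expected revenue is attained.
\end{theorem}

\begin{proof}
In our examples, orders on the same arc have equal valuations. They are therefore
stochastic instances with degenerate distributions.

For the positive results, let the reference plan use $X_e$ drivers and price
$\bar p_e$ on $e$. If its expected income there is positive, put $x_e=X_e$ and
$q_e=\psi_e(X_e,\bar p_e)/X_e$. The only fact about demand used in
Lemma~\ref{lem:split} is that $F_e$ drivers can collect any prescribed income $J$
with $0<J\le q_e\min\{F_e,x_e\}$. We verify it.

The function $k\mapsto\psi_e(k,\bar p_e)$ is concave, non-decreasing and zero at
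$0$, so $\psi_e(F_e,\bar p_e)\ge J$. Let $p^*=\inf\{p:\psi_e(F_e,p)\ge J\}$, and
note that $p^*\ge J/F_e>0$. For $p\ge p^*$ we have
$\psi_e(F_e,p^*)\ge(p^*/p)\,\psi_e(F_e,p)$, which gives $\psi_e(F_e,p^*)\ge J$.
Since $K_e(p)$ is left-continuous, so is $\psi_e(F_e,\cdot)$, which gives
$\psi_e(F_e,p^*)\le J$.
\end{proof}

\section{Computational Complexity Analysis}\label{sec:time}

We consider deterministic instances with rational data, in which drivers and
orders are listed individually. One run of Algorithm~\ref{alg} solves a
minimum-cost flow problem with $(N+1)|Q|+|S|$ edges, followed by one shortest-path
computation for $P$.

For Theorem~\ref{thm:upper} we also need to find $\theta$. In a cost-free instance
$\sum_eq_ex_e=R$, and~\eqref{eq:g} gives
$0\le\partial g_e(j)/\partial\theta\le q_ex_e$. So $V(n)$ and $V(n+\mathbf 1_s)$ are
$(N+1)R$-Lipschitz in $\theta$. Since $\sum_ex_e\le m$ and $Z\ge R$, it follows
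that $\rho_\theta$ is $O(N(N+m))$-Lipschitz. If $\rho_1<\rho$, bisect
$[\theta_0,1]$ while keeping $\rho_\theta\ge\rho$ at the left end and
$\rho_\theta<\rho$ at the right end. After $O(\log((N+m)/\eps))$ runs, the right
end has $\rho-\eps\le\rho_\theta<\rho$. By~\eqref{eq:on} and
Lemma~\ref{lem:compare}, its scaled plan is exactly fair, has
$D_\varphi\le\Delta_\varphi(\rho)$ for all $\varphi$, and earns at least
$(\rho-\eps)R$.

For regular demand an optimal reference plan can be computed in polynomial
time~\cite[Theorem~2]{ZCZZ}, so the whole procedure is polynomial. For irregular
demand the same guarantee holds relative to whichever reference plan is supplied.

\section{Conclusion}

We have determined how far the re-allocation in two-phase ridesharing pricing can
be reduced. Without driving costs, a market with two trips fixes the exact revenue
guarantee for every convex, homogeneous distortion measure, and a stretched
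version does so for the normalized squared distortion. Removing re-allocation
altogether turns regular instances, which are otherwise solvable exactly, into a
problem with approximation threshold $1/2$. Two questions remain open. One is the
exact frontier when the cost of running the whole fleet is a given fraction of the
optimal income. The other is the approximability of the best plan for a given
instance under a positive commission cap.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}(ii)}\label{app:hard}

We reduce from 3SAT. Let $r$ be the number of variables plus the number of
clauses, and let $M=\lceil3r/\eps\rceil$. There is a location for each variable,
clause and literal, a hub $H$, and destinations $H_1,\dots,H_M$. The following
pairs of locations are adjacent:
\begin{itemize}
\item each variable and its two literals, and each clause and its literals;
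\item the hub and every variable, clause and destination;
\item each literal and $H_1$.
\end{itemize}
The travel time is $1$ between equal or adjacent locations, and $2$ otherwise. The
time slots are $\{0,1,2\}$. One driver starts at time $0$ at each variable and each
clause, and $M$ drivers start at $(H,1)$. There is one order of valuation $1$ on
each of the following arcs:
\begin{itemize}
\item $(C,0)\to(\ell,1)$, for every clause $C$ and every literal $\ell$ of $C$;
\item $(\ell,1)\to(H_1,2)$, for every literal $\ell$;
\item $(H,1)\to(H_k,2)$, for $k=1,\dots,M$.
\end{itemize}

Suppose that the formula has a satisfying assignment. Each variable driver goes
empty to the false literal of that variable and serves the order from there. Each
clause driver serves an order to a true literal of the clause and leaves. The hub
drivers serve the $M$ hub orders. All prices are $1$. Let $P=1$ at all states of
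time $0$, at $(H,1)$, and at $(\ell,1)$ for each false $\ell$. Let $P=0$ elsewhere.
The payments $y_{(s,s')}=P(s)-P(s')$ are non-negative, and every assigned route
ends where $P=0$. As in Lemma~\ref{lem:flow}, the plan is subgame-perfect and
envy-free. It has $Y_e=I_e$ on all arcs, and its revenue is $M+r$.

Conversely, take any single-phase plan, and let $\pi$ be the common pay of the hub
drivers. We claim that $\pi>\frac12$ implies satisfiability. A used arc without an
order pays nothing, and an arc used by several drivers pays each at most
$\frac12$. Every driver at $(H,1)$ earns $\pi$ from there, and so needs one of the
$M$ hub order arcs alone. Hence no variable or clause driver visits $(H,1)$. Each
of them could deviate through the hub, so each earns at least $\pi$.

No order leaves a variable driver's starting state. That driver must therefore
earn more than $\frac12$ on the order arc leaving $(\ell,1)$, for one of the two
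literals $\ell$ of the variable. Declare this literal false and its negation true.
No other driver visits $(\ell,1)$. Indeed, by envy-freeness such a driver would
have to use the same arc, which would then pay at most $\frac12$. Each clause
driver has positive pay and avoids $(H,1)$, so visits $(\ell',1)$ for some literal
$\ell'$ of the clause. That literal is true, which proves the claim.

Thus $\pi\le\frac12$ if the formula is unsatisfiable. Each of the other $r$ drivers
earns at most $2$, so by budget-balance the revenue is at most
$M/2+2r<(\frac12+\eps)M$. A $(\frac12+\eps)$-approximation would distinguish the
two cases. \qed

\subsection{Proof of Theorem~\ref{thm:costs}(i) and (iii)}\label{app:costs}

Both examples have two locations $a,a'$, unit travel times, $N$ drivers at $(a,0)$,
and one order of valuation $1$. Arcs between different locations cost
$\eps\in(0,1)$, and arcs within a location are free. In both examples
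$\OPT=1-\eps$.

\smallskip\noindent(i) Use the time slots $\{0,1,2\}$, put the order on
$(a',1)\to(a',2)$, and let $N>1/(\alpha\eps)$. For a fair optimal plan, one driver
serves the order and the others wait for one step. Every arc pays its cost, and
arcs leaving $(a,0)$ pay $(1-\eps)/N$ in addition.

Now suppose that a fair plan meets the requirement and has $I>0$. Let $k\ge1$
drivers use the order's arc. Each of them first drove to $(a',1)$, so
individual-rationality and budget-balance give $\eps k\le I$. Each has
non-negative net pay on that first arc and earns at least
$\alpha I/k\ge\alpha\eps$ on the second. By envy-freeness, all $N$ drivers have net
pay at least $\alpha\eps$. Then $I\ge N\alpha\eps>1$, a contradiction.

\smallskip\noindent(iii) Use the time slots $\{0,1\}$ and put the order on
$(a,0)\to(a',1)$. In a weakly fair plan all drivers have the same net pay $u$, and
$Nu\le I\le1$. If $k$ drivers use the order's arc, the requirement gives
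$\alpha I\le k(\eps+u)\le k(\eps+1/N)$. The revenue is therefore
\[
I-\eps k\le I\Bigl(1-\frac{\alpha}{1+1/(\eps N)}\Bigr)\le1-\frac{\alpha}{1+1/(\eps N)}.
\]
Divide by $\OPT=1-\eps$, let $N\to\infty$, and then let $\eps\to0$. The bound tends
to $1-\alpha$. \qed

\end{document}
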